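# Lower Bounds for First-Order Stationarity in Convexly Constrained Non-Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— The smoothing neural network (SNN) of Bian and Chen minimizes an $l_p$-regularized function, $0<p<1$, over a convex set, and is analyzed through a weak scalar stationarity condition. We show that no efficient method can replace this condition by ordinary (Fréchet) stationarity on general convex sets. For minimizing $\|x\|_p^p$ over a compact convex subset of $\mathbb R^n$ known through its projection operator, coming within distance $1/2$ of an $\varepsilon$-stationary point requires $(c_p/\varepsilon)^{(n-3)/2}$ projections in the worst case, for $n\ge4$ and $\varepsilon<c_p$. For a linear loss and the penalty $\sum_i|d_i^Tx|^p$ on a Euclidean unit ball containing the origin, with polynomially bounded data and inverse polynomial tolerances, approaching an approximately stationary point is NP-hard for $p=1/2$ and takes polynomial time for every other rational $p$. For smooth losses and bodies that are smooth of order $a$ and uniformly convex of order $b$, accumulation points of the SNN are guaranteed to be stationary exactly when $p\notin[1/b,1/a]$. A three-dimensional example also shows that the published stationarity theorem for the SNN needs an additional hypothesis.**

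***Index Terms*— Lower bound, non-Lipschitz optimization, NP-hardness, projection operator, smoothing neural network, stationary point.**

## I. Introduction

Non-Lipschitz penalties are a standard way to obtain sparse solutions in imaging and statistics. The resulting problems are nonconvex, so algorithms usually aim at stationary points. Bian and Chen [1] studied the model

$$\min\ F(x)=f(x)+\sum_{i=1}^r\varphi(|d_i^Tx|^p)\quad\text{s.t. }x\in\mathcal X\tag{1}$$

with $0<p<1$ and an arbitrary closed convex set $\mathcal X\subseteq\mathbb R^n$. For a smooth loss $f$, their SNN is

$$\dot x=-x+P_{\mathcal X}\big[x-\nabla_x\tilde F(x,\mu(t))\big],\qquad x(0)\in\mathcal X.\tag{2}$$

Here $\tilde F(x,\mu)=f(x)+\sum_i\varphi(\theta^p(d_i^Tx,\mu))$, where $\theta(u,\mu)$ equals $|u|$ for $|u|>\mu$ and $u^2/(2\mu)+\mu/2$ otherwise. Theorem 3.2 of [1] asserts that, when the level sets are bounded, each accumulation point $x^*$ satisfies

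$$0\in (x^*)^T\nabla f(x^*)+p\sum_{i=1}^r|d_i^Tx^*|^p\varphi'(|d_i^Tx^*|^p)+(x^*)^TN_{\mathcal X}(x^*).\tag{3}$$

This is one scalar condition on $n$ unknowns. It does not prevent $F$ from decreasing at a linear rate along a feasible curve. We ask whether the SNN, or any other method, can reach points at which no such decrease is possible.

Later work gives stronger optimality conditions and complexity bounds. Scaled stationary points can be found in $O(\varepsilon^{-2})$ iterations without constraints [2] and on boxes [3]. Polynomial bounds are known on polyhedra [4], on convex sets when nearly vanishing terms are frozen in the criticality measure [5], and on manifolds when stationarity is measured by the smoothed gradient [6]. A generalized stationarity condition for convex sets is developed in [7], and Karush–Kuhn–Tucker (KKT) limit points are obtained in [8] under qualification conditions. Each of these results restricts the constraints or adapts the notion of stationarity.

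The standard hardness results for $l_p$ problems concern global minimization [4], [9], [10], and local minimizers of the linearly constrained problem in [9] are easy to find. Outside this class, approaching an approximately stationary point of a black-box Lipschitz function requires exponentially many queries [11]. It is also hard to test stationarity of piecewise affine functions [12], and to test or find local minimizers of quadratic programs [13], [14]. These results do not cover first-order stationarity for (1) with a linear or zero loss.

We prove the following statements.

1) Even for the fixed objective $\|x\|_p^p$, a method that accesses $\mathcal X$ through $P_{\mathcal X}$ needs exponentially many projections to approach an approximately stationary point (Theorem 3.1).

2) For each rational $p$, the task is NP-hard at inverse polynomial accuracy for a linear loss on an $l_{1/p}$ ball (Theorem 3.2). On Euclidean balls containing the origin, this singles out $p=1/2$, since every other rational exponent admits a polynomial algorithm for polynomially bounded data (Proposition 3.2).

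3) For a smooth loss, the SNN reaches stationary points on all $a$-smooth, $b$-convex bodies if and only if $p\notin[1/b,1/a]$ (Corollary 4.1). For each $p$, there is an example in which an open set of trajectories converges to a nonstationary point that also violates (3) (Theorem 4.1).

These are worst-case results. In every hard instance, a subspace on which penalty terms vanish touches $\mathcal X$ without entering its interior. The assumptions of [1] permit this. We do not claim hardness for generic perturbations of $\mathcal X$.

The mechanism is as follows. If the contact has order $1/p$, a feasible step of length $t$ costs a penalty of order $(t^{1/p})^p=t$. This competes with the gradient of the smooth terms, and its best coefficient is the *global* minimum of another $l_p$ problem. Using homogeneity to turn a global question into a local one goes back to [13]. We also use packing arguments as in [15], the midpoint property of hiding sets [16], and a concave integrality gadget of the kind used in [9]. Comparing a penalty exponent with an order of contact is familiar from exact penalization [17]. Attraction to a nonstationary point by a different, purely discrete mechanism is shown for subgradient methods in [18].

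Section II collects definitions and elementary estimates. Section III contains the lower bounds and their positive counterparts. Section IV presents the example.

*Notation:* Throughout, $q=1/p$ and $\|\cdot\|$ is the Euclidean norm. We write $P_\Omega$ and $N_\Omega$ for the projection onto a closed convex set $\Omega$ and its normal cone. The positive constants $c,C$ may change from line to line.

## II. Preliminary Results

We assume that $\mathcal X$ is nonempty, compact and convex, that $f$ is continuously differentiable, and that $\varphi$ is continuously differentiable and Lipschitz on $[0,\infty)$ with $\varphi'(0)>0$. The three choices of $\varphi$ listed in [1] qualify. All negative results use $\varphi(z)=z$. A *schedule* is a positive, nonincreasing, continuously differentiable function $\mu(t)$ tending to zero.

*Definition 2.1:* The *slope* [19] of (1) at $x\in\mathcal X$ is

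$$\operatorname{sl}(x)=\max\Big\{0,\ \limsup_{y\to x,\ y\in\mathcal X}\frac{F(x)-F(y)}{\|y-x\|}\Big\}.$$

The point $x$ is *$\varepsilon$-stationary* if $\operatorname{sl}(x)\le\varepsilon$, and *stationary* if $\operatorname{sl}(x)=0$. A point of $\mathbb R^n$ is *$(\varepsilon,\delta)$-stationary* if it lies within distance $\delta$ of an $\varepsilon$-stationary point.

Every local minimizer is stationary. We bound slopes from below by means of paths. If $x_t\in\mathcal X$ satisfies $F(x_t)\le F(x)-At+o(t)$ and $\|x_t-x\|\le Bt+o(t)$ as $t\downarrow0$, with $A,B>0$, then $\operatorname{sl}(x)\ge A/B$. We call $A$ the *rate* and $B$ the *speed* of the path.

For $x\in\mathcal X$, put

$$I(x)=\{i:d_i^Tx=0\},\qquad L(x)=\{y:d_i^Ty=0\ \ \forall i\in I(x)\}.$$

The function $f(y)+\sum_{i\notin I(x)}\varphi(|d_i^Ty|^p)$ is continuously differentiable near $x$. Let $g(x)$ be its gradient at $x$. We call $x$ a *KKT point* if $0\in g(x)+L(x)^\perp+N_{\mathcal X}(x)$, and write $\operatorname{res}(x)$ for the distance from $0$ to this set. Taking the scalar product with $x$ shows that KKT points satisfy (3).

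*Definition 2.2:* Let $\mathcal X$ have nonempty interior, and let $1<a\le2\le b<\infty$.

1) $\mathcal X$ is *$a$-smooth* if $\mathcal X=\{\varrho\le0\}$ for a convex function $\varrho$ that is negative somewhere and whose gradient is $(a-1)$-Hölder on bounded sets.

2) $\mathcal X$ is *$b$-convex* if there is $c>0$ such that $\langle\nu,y-x\rangle\ge c\|y-x\|^b$ for all $y\in\mathcal X$, all boundary points $x$, and all inward unit normals $\nu$ at $x$.

These properties persist when $a$ decreases or $b$ increases. An $l_q$ ball is $\min\{q,2\}$-smooth and $\max\{q,2\}$-convex. The latter follows by summing over the coordinates the fact that, on $[-1,1]$, the function $|t|^q$ exceeds its tangent at $t_0$ by at least $c|t-t_0|^{\max\{q,2\}}$.

If $\operatorname{int}\mathcal X$ is nonempty and misses $L(x)$, separation gives a unit vector $\nu$ with

$$\nu\in L(x)^\perp,\qquad\langle\nu,y\rangle\ge0=\langle\nu,x\rangle\quad\forall y\in\mathcal X.\tag{4}$$

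*Proposition 2.1:* Let $x\in\mathcal X$.

1) $\operatorname{sl}(x)\le\operatorname{res}(x)$.

2) If $\mathcal X$ is $b$-convex, $pb<1$ and $L(x)\cap\operatorname{int}\mathcal X=\emptyset$, then $x$ is a strict local minimizer.

*Proof:* For $y\in\mathcal X$ near $x$,

$$F(y)-F(x)\ge\langle g(x),y-x\rangle+c\sum_{i\in I(x)}|d_i^Ty|^p-o(\|y-x\|).\tag{5}$$

Let $e=g(x)+\sum_{i\in I(x)}\alpha_id_i+v$ with $v\in N_{\mathcal X}(x)$. Near $x$ we have $c|d_i^Ty|^p\ge|\alpha_i||d_i^Ty|$ for $i\in I(x)$. So the right side of (5) is at least $-\|e\|\|y-x\|-o(\|y-x\|)$, which proves 1).

For 2), (4) gives $\max_{i\in I(x)}|d_i^Ty|\ge c\langle\nu,y\rangle\ge c\|y-x\|^b$. The sum in (5) is then at least $c\|y-x\|^{pb}$ and dominates the other terms. ■

By 1), our lower bounds also apply to approximate KKT points.

*Proposition 2.2 ([1, Theorem 3.1 and (19)–(22)]):* The SNN has solutions on $[0,\infty)$, and they remain in $\mathcal X$. Along each of them, $D(t)=-\langle\nabla_x\tilde F,\dot x\rangle$ satisfies

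$$D\ge\|\dot x\|^2,\qquad\frac d{dt}\big[\tilde F(x,\mu)+rl_\varphi\mu^p\big]\le-D,$$

where $l_\varphi$ is the Lipschitz constant of $\varphi$. In particular, $\int_0^\infty D\,dt<\infty$.

Two of our constructions have a common form. Write $x=(s,\tau,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^m$, $m\ge1$, and consider

$$\min\ -\kappa s+\Psi(\tau,\xi)\quad\text{s.t. }x\in\mathcal B_q=\{|s|^q+|1-\tau|^q+\|\xi\|_q^q\le1\},\tag{6}$$

where $\kappa>0$ and $\Psi$ is a sum of $p$th powers of absolute values of linear forms. Put

$$R(\zeta)=\Psi(1,\zeta),\qquad K=\kappa q^p,\qquad S(\tau,\zeta)=\big(1-|1-\tau|^q-\tau^q\|\zeta\|_q^q\big)^p.$$

Thus $S(\tau,\zeta)$ is the largest feasible $s$ when $\xi=\tau\zeta$. Note that $1<q^p<2$.

*Proposition 2.3:* The following hold for (6).

1) Every feasible $x\ne0$ has $\tau>0$ and $\operatorname{sl}(x)\ge(R(\xi/\tau)-K)/(6q\sqrt m)$.

2) $\operatorname{sl}(0)\ge(K-R(\zeta))/2$ for every $\zeta\in\mathbb R^m$.

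*Proof:* Feasibility gives $0\le\tau\le2$ and $|s|^q+\|\xi\|_q^q\le1-|1-\tau|^q\le q\tau$. Hence $\tau>0$ if $x\neq0$, and $F(x)\ge\tau^p(R(\xi/\tau)-K)$.

Let $\lambda=1-t$ and $x_t=(\lambda s,\lambda^q\tau,\lambda^q\xi)$. This path is feasible, because $\lambda^{q^2}\le\lambda^q$ and, by convexity, $|1-\lambda^q\tau|^q\le\lambda^q|1-\tau|^q+1-\lambda^q$. It satisfies $F(x_t)=(1-t)F(x)$, and its speed is at most $|s|+q\tau+q\|\xi\|\le6q\sqrt m\,\tau^p$. This proves 1).

As $\tau\downarrow0$, the feasible point $(S(\tau,\zeta),\tau,\tau\zeta)$ has norm $(q\tau)^p(1+o(1))$ and objective value $\tau^p(R(\zeta)-K+o(1))$. This proves 2). ■

## III. Main Results

A *projection method* is a possibly randomized algorithm that learns about $\mathcal X$ only by evaluating $P_{\mathcal X}$ at adaptively chosen points. All other computation is free. Numerical integration schemes for the SNN are projection methods.

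*Theorem 3.1:* For each $p\in(0,1)$ there is $c_p>0$ with the following property. Let $n\ge4$ and $0<\varepsilon<c_p$. Suppose a projection method returns, with probability at least $2/3$, an $(\varepsilon,1/2)$-stationary point of

$$\min\ \|x\|_p^p\quad\text{s.t. }x\in\mathcal X$$

for every nonempty compact convex $\mathcal X\subseteq\{x\in\mathbb R^n:\|x\|_p^p\le5\}$. Then its worst-case number of projections is at least

$$(c_p/\varepsilon)^{(n-3)/2}.$$

This remains true under the promise that the global minimizer is the only $\varepsilon$-stationary point.

*Proof:* Put $m=n-1$, $M=2q(3^{q-1}+1)$ and $\eta=3M\varepsilon$. We take $c_p$ small enough that $\eta<1$.

*Step 1: A packing.* Let $\alpha=m^{-q}$, $Q=[\alpha,2\alpha]^m$ and $E(y)=\|y\|_p^p$. On $Q$ we have $1\le E<2$ and $\|y\|\le2$, and the diameter of $Q$ is at most $1$. The eigenvalues of $\nabla^2E$ on $Q$ are at most $-p(1-p)/(4m\alpha^2)$. Therefore

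$$E\Big(\frac{y+y'}2\Big)\ge\frac{E(y)+E(y')}2+\frac{p(1-p)}{32m\alpha^2}\|y-y'\|^2.\tag{7}$$

Define $h>0$ by $h^2=96\eta/(p(1-p))$. Take a maximal subset of $Q$ with pairwise distances at least $h\alpha\sqrt m$. The balls of this radius about its points cover $Q$, and each has volume at most $(2\pi eh^2)^{m/2}\alpha^m$. So the subset has at least $(c/\eta)^{m/2}$ points, where $c\in(0,1)$ depends only on $p$.

Cover $[1,2]$ by at most $2/\eta$ intervals of length $\eta$. The pigeonhole principle gives a number $\rho$ and a part $Z$ of the subset such that $\rho-2\eta\le E\le\rho-\eta$ on $Z$ and

$$\frac{|Z|}3\ge\frac c6\Big(\frac c\eta\Big)^{(n-3)/2}\ge\Big(\frac{c_p}\varepsilon\Big)^{(n-3)/2}>1,\tag{8}$$

provided $c_p\le c^3/(108M)$. Define the compact convex sets

$$Y_0=\{y\in Q:E(y)\ge\rho+\eta\},\qquad Y_z=\operatorname{co}(Y_0\cup\{z\}),\quad z\in Z.$$

By (7), the midpoint of any two distinct points of $Z$ belongs to $Y_0$. In particular, $Y_0\ne\emptyset$ and $1<\rho<2$.

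*Step 2: The feasible sets.* For $Y=Y_0$ or $Y=Y_z$, let

$$\mathcal X(Y)=\{(v,\tau y):0\le v\le3^q,\ 0\le\tau\le1,\ y\in Y,\ v^p+\rho\tau^p\ge3\}.$$

The corresponding triples $(v,\tau,\tau y)$ form a compact convex set, so $\mathcal X(Y)$ is compact and convex. Denote these sets by $\mathcal X_0$ and $\mathcal X_z$. With $w=3-v^p$ and $\sigma=\tau^p$, their points and objective values are

$$x=\big((3-w)^q,\sigma^qy\big),\qquad F(x)=3-w+\sigma E(y)\le5,$$

where $0\le\sigma\le1$, $0\le w\le\rho\sigma$ and $y\in Y$.

*Step 3: Their $\varepsilon$-stationary points.* There are three cases.

(i) Suppose $\sigma>0$ and $E(y)\ge\rho+\eta/2$. Multiply $w$ and $\sigma$ by $1-t$. The rate is $\sigma E(y)-w\ge\sigma\eta/2$ and the speed is at most $M\sigma$. Hence $\operatorname{sl}(x)\ge\eta/(2M)>\varepsilon$.

(ii) Suppose $Y=Y_z$, $\sigma>0$, $E(y)<\rho+\eta/2$ and $y\ne z$. Then $y$ lies strictly between $z$ and some $y_0\in Y_0$. For small $t$, the point $y+t(y-y_0)$ is in $Y_z$, and concavity gives

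$$E(y+t(y-y_0))\le E(y)-t(E(y_0)-E(y))\le E(y)-t\eta/2.$$

The rate is at least $\sigma\eta/2$ and the speed is at most $\sigma^q\le\sigma$. Again $\operatorname{sl}(x)>\varepsilon$.

(iii) Suppose $Y=Y_z$ and $y=z$. This includes $\sigma=0$, where $y$ is arbitrary. If $w<\rho\sigma$, increasing $w$ gives $\operatorname{sl}(x)\ge1/M>\varepsilon$. If $w=\rho\sigma$ and $\sigma<1$, replace $(w,\sigma)$ by $(w+\rho t,\sigma+t)$. The rate is $\rho-E(z)\ge\eta$ and the speed is at most $M$, so $\operatorname{sl}(x)>\varepsilon$.

A global minimizer exists and is stationary. Consequently, $\mathcal X_0$ and $\mathcal X_z$ each have exactly one $\varepsilon$-stationary point, namely

$$x^0=(3^q,0)\qquad\text{and}\qquad x^z=((3-\rho)^q,z).$$

These satisfy $\|x^z-x^0\|\ge3^q-(3-\rho)^q\ge\rho>1$.

*Step 4: One projection tests at most one $z$.* Fix a query $u$. Let $\bar x=P_{\mathcal X_0}(u)$ and $u-\bar x=(\ell_0,\ell)$. Suppose that

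$$\langle\ell,z\rangle\le\max_{y\in Y_0}\langle\ell,y\rangle.\tag{9}$$

Then $\langle u-\bar x,\cdot\rangle$ has the same maximum on $\mathcal X_z$ as on $\mathcal X_0$. This maximum is attained at $\bar x\in\mathcal X_0\subseteq\mathcal X_z$, so $P_{\mathcal X_z}(u)=\bar x$. Two distinct points of $Z$ cannot both violate (9), because their midpoint is in $Y_0$.

Suppose the method uses at most $T$ projections. For each value of its random seed, its runs on $\mathcal X_0$ and $\mathcal X_z$ coincide for all but at most $T$ choices of $z$. Its output lies within $1/2$ of $x^0$ with probability at least $2/3$ on $\mathcal X_0$, and with probability at most $1/3$ on each $\mathcal X_z$. Averaging over $z$ gives $T/|Z|\ge1/3$. Now (8) completes the proof. ■

*Remark 3.1:* Exhaustive search solves the task with $(30n/\varepsilon)^{n/p}$ projections. Indeed, project a net of radius $(\varepsilon/(2n))^q$ for the ball $\|x\|\le5^q$, and keep the best point. Since $|F(x)-F(y)|\le n\|x-y\|^p$, this point is $\varepsilon/2$-optimal. Ekeland's principle [20] places an $\varepsilon$-stationary point within distance $\delta$ of any $\varepsilon\delta$-optimal point. Hence, for fixed $p$ and $\varepsilon\le\min\{1/n,c_p^2\}$, the projection complexity is $\varepsilon^{-\Theta(n)}$.

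The sets in Theorem 3.1 are hidden from the algorithm. We next show hardness for an explicit ball. The reduction is from the NP-complete exact cover problem [21]: given a $0$–$1$ matrix with $m$ columns and rows $A_k$, decide whether some $z\in\{0,1\}^m$ satisfies $A_kz=1$ for all $k$. In (6), take

$$\Psi(\tau,\xi)=\sum_{j=1}^m\big(|\xi_j|^p+|\tau-\xi_j|^p\big)+\sum_k|A_k\xi-\tau|^p.\tag{10}$$

Every exact cover $z$ has $R(z)=m$. We also need to exclude critical values of $R$ slightly above $m$.

*Proposition 3.1:* There is $\gamma\in(0,1)$, depending only on $p$, with the following property. If $R(\zeta)\le m+\gamma$, then $\zeta=z+e$ for an exact cover $z$, where $\|e\|_1\le1/3$ and

$$\frac d{dt}R(\zeta-te)\Big|_{t=0}\le-p\|e\|_1.$$

*Proof:* See Appendix A. ■

*Theorem 3.2:* Fix a rational $p\in(0,1)$. Consider (1) with $\mathcal X=\mathcal B_q\subset\mathbb R^n$, $\varphi(z)=z$, $d_i\in\{-1,0,1\}^n$, and a rational linear $f$ with $\|\nabla f\|\le n$. For a constant $c>0$ depending only on $p$, it is NP-hard to compute an $(\varepsilon,\delta)$-stationary point with

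$$\varepsilon=cn^{-1/2},\qquad\delta=cn^{-2/(1-p)}.$$

Moreover, deciding whether the origin is stationary is co-NP-hard.

*Proof:* Use (6) and (10), so that $n=m+2$. Choose a rational $\kappa$ with $O(\log n)$ bits such that

$$m+\gamma/3\le K\le m+2\gamma/3.$$

Then $1/2\le\kappa\le n$. All constants below depend only on $p$. We take $c$ small enough that $\varepsilon<\gamma/(18q\sqrt m)$. By Proposition 2.3, every nonzero $\varepsilon$-stationary point satisfies

$$R(\xi/\tau)\le m+\gamma.\tag{11}$$

If there is no exact cover, Proposition 3.1 excludes (11). The origin is then the global minimizer and the only $\varepsilon$-stationary point.

Suppose an exact cover exists. Proposition 2.3 gives $\operatorname{sl}(0)\ge\gamma/6>\varepsilon$. We show that no nearby point is $\varepsilon$-stationary either. Let a feasible $x\ne0$ satisfy (11) and

$$m^2\tau^{1-p}\le c_1,\tag{12}$$

where $c_1$ is a sufficiently small constant. Write $\zeta=\xi/\tau=z+e$ as in Proposition 3.1, so $\|\zeta\|_\infty\le2$. Since $q-1\ge1-p$,

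$$S^q=q\tau\big(1+O(m\tau^{1-p})\big),\qquad\partial_\tau(S^q)=q\big(1+O(m\tau^{1-p})\big).$$

Using also $p+q\ge2$, we obtain

$$\partial_\tau S=pq^p\tau^{p-1}\big(1+O(m\tau^{1-p})\big),\qquad\|\nabla_\zeta S\|_\infty=O(\tau^{p+q-1})=O(\tau).\tag{13}$$

If $s<S(\tau,\zeta)$, increasing $s$ gives $\operatorname{sl}(x)\ge\kappa\ge1/2$.

If $s=S(\tau,\zeta)$ and $e\ne0$, use the path $(S(\tau,\zeta-te),\tau,\tau(\zeta-te))$. By (13), its speed is $O(\tau\|e\|_1)$. By Proposition 3.1 and (12), its rate is at least

$$p\tau^p\|e\|_1-O(m\tau\|e\|_1)\ge\tfrac p2\tau^p\|e\|_1.$$

If $s=S(\tau,\zeta)$ and $e=0$, use the path $(S(\tau+t,z),\tau+t,(\tau+t)z)$. Its speed is at most $\partial_\tau S+\sqrt{m+1}=O(\tau^{p-1})$. Its rate is

$$\kappa\,\partial_\tau S-pm\tau^{p-1}=p\tau^{p-1}\big(K-m+O(m^2\tau^{1-p})\big)\ge\tfrac{p\gamma}6\tau^{p-1}.$$

In all three cases the slope is at least a positive constant, which exceeds $\varepsilon$ when $c$ is small. Therefore every $\varepsilon$-stationary point violates (12). After decreasing $c$ once more, every such point has

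$$\|x\|\ge\tau>(c_1/m^2)^{1/(1-p)}\ge3\delta.$$

An $(\varepsilon,\delta)$-stationary point thus has norm at most $\delta$ if there is no exact cover, and norm greater than $2\delta$ if there is one. Also, the origin is stationary exactly in the first case. Both claims follow. ■

For $p=1/2$, the set $\mathcal B_q$ is a Euclidean ball containing the origin, and its projection has a closed form. On such balls, no other exponent is hard.

*Proposition 3.2:* Fix a rational $p\in(0,1)$ with $p\ne1/2$. Let $\varphi(z)=z$, let $f$ be linear, and let $\mathcal X$ be a Euclidean unit ball, with all data rational. If $p<1/2$, assume $0\in\mathcal X$. Then an $(\varepsilon,\delta)$-stationary point can be computed in time polynomial in the input length, $1/\varepsilon$, $1/\delta$ and $\Lambda=\max\{1,\|\nabla f\|,\|d_1\|,\dots,\|d_r\|\}$.

*Proof:* See Appendix B. ■

We now return to the SNN. The next theorem describes what it achieves when contact of order $1/p$ is excluded. The statement is asymptotic and gives no bound on the running time.

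*Theorem 3.3:* Let $x^*$ be an accumulation point of a solution of (2), with any schedule.

1) If $L(x^*)$ meets $\operatorname{int}\mathcal X$, then $x^*$ is a KKT point.

2) If $\mathcal X$ is $a$-smooth and $pa>1$, then $x^*$ is a KKT point.

3) If $\mathcal X$ is $b$-convex and $pb<1$, then $x^*$ is a KKT point or a strict local minimizer.

In each case, $x^*$ is stationary.

*Proof:* Write $I=I(x^*)$, $L=L(x^*)$ and $g=g(x^*)$. Take $t_k\to\infty$ with $x(t_k)\to x^*$, and put $T_k=[t_k,t_k+1]$. Since $\dot x\in L^2[0,\infty)$, we have $x(t)\to x^*$ uniformly on $T_k$. On these intervals, write

$$\nabla_x\tilde F=G+W,\qquad W=\sum_{i\in I}w_id_i\in L^\perp,$$

where $W$ is the gradient of the smoothed terms indexed by $I$. Then $G\to g$ uniformly. For large $k$ and $i\in I$,

$$w_i\,d_i^Tx\ge0,\qquad|w_i|\le C|d_i^Tx|^{p-1}\ \text{ if }d_i^Tx\ne0.\tag{14}$$

The first inequality uses $\varphi'(0)>0$. The second uses $\theta(u,\mu)\ge|u|$ and $|\partial_u\theta|\le1$. Put $y=x+\dot x$ and $V=G+W+\dot x$. By (2),

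$$y\in\mathcal X,\qquad-V\in N_{\mathcal X}(y).\tag{15}$$

*Proof of 1).* For $z\in\mathcal X\cap L$, (14) gives $\langle W,z-x\rangle\le0$. Hence, by (15) and Proposition 2.2,

$$\langle G,z-x\rangle\ge\langle G+W,z-x\rangle\ge-D-\sqrt D\,\|z-x\|.$$

Choose times in $T_k$ at which $D\to0$. In the limit, $-g\in N_{\mathcal X\cap L}(x^*)$. Since $L$ meets $\operatorname{int}\mathcal X$, this cone equals $N_{\mathcal X}(x^*)+L^\perp$ [22, Corollary 23.8.1].

*Proof of 2).* By 1), we may assume that $L$ misses $\operatorname{int}\mathcal X$. We prove that $g\in L^\perp$. Suppose instead that $\|P_Lg\|=2\beta>0$. Take $\nu$ from (4), let $\Pi$ be the orthogonal projection onto $\nu^\perp\supseteq L$, and put $\tau(t)=\langle\nu,x(t)\rangle\ge0$. Then $\tau\to0$ uniformly on $T_k$. We show that the dynamics force $\tau$ away from zero.

Call $t\in T_k$ *good* if $\|\dot x(t)\|\le\beta/2$. For large $k$, the good times have measure at least $1/2$, and at each of them

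$$\|\Pi V\|\ge\|P_LV\|\ge\beta.$$

By (15), $y$ is then a boundary point with inward unit normal $\nu'=V/\|V\|$. Moreover,

$$\omega:=\|\nu'-\nu\|\ge\|\Pi V\|/\|V\|>0.$$

The gradient of $\varrho$ is bounded away from zero on the boundary. Its Hölder continuity therefore gives a constant $C_0\ge1$ such that $y+h\in\mathcal X$ whenever $\|h\|\le1$ and $\langle\nu',h\rangle\ge C_0\|h\|^a$. Choose

$$h=\Big(\frac\omega{2C_0}\Big)^{1/(a-1)}\frac{\nu'-\nu}\omega.$$

Then $\langle\nu',h\rangle=-\langle\nu,h\rangle=\omega\|h\|/2=C_0\|h\|^a$. Applying (4) to $y+h$ yields

$$\langle\nu,y\rangle\ge c\,\omega^{a/(a-1)}>0.\tag{16}$$

Next we bound $\omega$ from below when $\tau>0$. For $J\subseteq I$, let $U_J=\operatorname{span}\{d_i:i\in J\}$. There are finitely many such subspaces. So there is $c_0>0$ such that $\max_{i\in J}|d_i^Tx|\ge c_0\tau$ whenever $\nu\in U_J$. Consequently, the set

$$J=\{i\in I:|d_i^Tx|<c_0\tau\}$$

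satisfies $\nu\notin U_J$. Thus $\Pi$ is injective on $U_J$, and $W_J=\sum_{i\in J}w_id_i$ satisfies $\|W_J\|\le C\|\Pi W_J\|$, with $C$ independent of $J$. By (14), $\|V-W_J\|\le C\tau^{p-1}$. It follows that

$$\|V\|\le C\big(\|\Pi V\|+\tau^{p-1}\big)\le C\|\Pi V\|\,\tau^{p-1}.$$

Hence $\omega\ge c\tau^{1-p}$, and (16) gives

$$\langle\nu,y\rangle\ge c\tau^\lambda,\qquad\lambda=\frac{(1-p)a}{a-1}.\tag{17}$$

The hypothesis $pa>1$ means exactly that $\lambda<1$.

On $T_k$, the function $\sigma(t)=e^{t-t_k}\tau(t)$ satisfies $\dot\sigma=e^{t-t_k}\langle\nu,y\rangle\ge0$. It is positive at every good time $t>t_k$. Otherwise it would vanish on $[t_k,t]$, contradicting (16). By (17), the nondecreasing function $\sigma^{1-\lambda}$ has derivative at least $(1-\lambda)c$ at these times. Therefore $\sigma(t_k+1)^{1-\lambda}\ge(1-\lambda)c/2$, with $c$ independent of $k$. This contradicts $\tau(t_k+1)\to0$.

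Statement 3) and the final assertion follow from 1), 2) and Proposition 2.1. ■

## IV. An Example in Three Dimensions

The following example is analyzed exactly. It shows that the inequalities in Theorem 3.3 cannot be relaxed.

*Theorem 4.1:* For each $p\in(0,1)$, there is an instance of (1) on a unit $l_{1/p}$ ball in $\mathbb R^3$, with linear $f$ and $\varphi(z)=z$, and a point $x^*$ with the following properties.

1) For every schedule, all solutions of (2) starting in some neighborhood of the center of the ball converge to $x^*$.

2) The point $x^*$ is not stationary and does not satisfy (3).

*Proof:* Fix $H>1/(2-2^p)$. Choose an integer $N$ so large that $\alpha=(H/N)^q$ satisfies $N\alpha^2\le1/4$. In (6), take $m=1$ and

$$\Psi(\tau,\xi)=|\xi|^p+N|\alpha(\tau+\xi)|^p+N|\alpha(\tau-\xi)|^p,$$

where the factor $N$ means that the term is repeated $N$ times. Then

$$R(1)=1+2^pH<2H=R(0).$$

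Choose $\kappa$ with $R(1)<K<R(0)$. Choose $\beta\in(0,1)$ so small that $\beta\le\alpha(1-\beta)$ and $R>K$ on $[-\beta,\beta]$. We show that the wedge $\mathcal W=\{|\xi|\le\beta\tau\}$ traps the solutions starting near the center $(0,1,0)$.

Let $\psi(u)=\theta^p(u,\mu)$. Its derivative is Lipschitz. For $0<u<\mu$, we have $u^2/\mu\le\theta\le\mu$, and hence

$$\psi'(u)=p\theta^{p-1}\frac u\mu\ge pu\mu^{p-2},\qquad\psi''(u)=p\theta^{p-2}\Big(\frac\theta\mu-(1-p)\frac{u^2}{\mu^2}\Big)\ge0.$$

Together with $\psi(u)=u^p$ for $u\ge\mu$, this gives

$$\psi'(u)\ge pu\max\{\mu,u\}^{p-2},\qquad\psi''(u)\ge-p\max\{\mu,u\}^{p-2}$$

for $u>0$, the second inequality holding for $u\neq\mu$.

If $0<\xi\le\beta\tau$, the interval $[\alpha(\tau-\xi),\alpha(\tau+\xi)]$ has length $2\alpha\xi$ and lies in $[\xi,\infty)$. Therefore

$$\begin{aligned}\partial_\xi\tilde F&=\psi'(\xi)+N\alpha\big[\psi'(\alpha(\tau+\xi))-\psi'(\alpha(\tau-\xi))\big]\\&\ge(1-2N\alpha^2)\,p\,\xi\max\{\mu,\xi\}^{p-2}.\end{aligned}$$

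Since $\tilde F$ is even in $\xi$, we obtain

$$\xi\,\partial_\xi\tilde F\ge\frac p2\,\xi^2\max\{\mu,|\xi|\}^{p-2}\qquad\text{in }\mathcal W.\tag{18}$$

A point of $\mathcal B_q$ remains feasible when $\xi$ changes sign or decreases in absolute value. Projection onto $\mathcal B_q$ therefore multiplies the third coordinate by a factor in $[0,1]$. Thus

$$\dot\xi=-\xi+\lambda(t)(\xi-\partial_\xi\tilde F),\quad0\le\lambda(t)\le1,\qquad\dot\tau\ge-\tau.$$

Put $\eta=(p/2)^{1/(2-p)}$. By (18), $\xi\dot\xi\le0$ in $\mathcal W$, and $\xi\dot\xi\le-\xi^2$ if in addition $\max\{\mu,|\xi|\}\le\eta$.

Choose $t_0$ with $\mu(t_0)\le\eta$. Consider initial points in $\operatorname{int}\mathcal B_q$ with

$$|\xi(0)|<\min\{\eta,\ \beta e^{-t_0}\tau(0)\}.$$

They form a neighborhood of the center. As long as such a solution stays in $\mathcal W$,

$$|\xi(t)|\le|\xi(0)|e^{t_0-t}<\beta\tau(0)e^{-t}\le\beta\tau(t).$$

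Hence it never reaches the boundary of $\mathcal W$.

Suppose it has an accumulation point $\bar x\ne0$. Then $\bar\tau\pm\bar\xi>0$, so $L(\bar x)$ contains the center of the ball. Theorem 3.3 shows that $\bar x$ is stationary. This contradicts Proposition 2.3, because $R(\bar\xi/\bar\tau)>K$. The solution therefore converges to the origin, where

$$\operatorname{sl}(0)\ge(K-R(1))/2>0.$$

Finally, translate the ball by $(1,0,0)$. The gradient of $\tilde F$ does not depend on $s$, so the solutions are translated as well. Their limit $x^*=(1,0,0)$ is still nonstationary. All penalty terms vanish there, and $N_{\mathcal X}(x^*)=\{(0,-t,0):t\ge0\}$. The right side of (3) is thus $\{-\kappa\}$, which does not contain $0$. ■

*Remark 4.1:* The example satisfies the hypotheses of [1, Theorem 3.2], so assertion 3) of that theorem does not hold as stated. Its proof takes separate limits of the penalty gradients and the normal vectors in [1, (34), (35)], but both sequences can be unbounded. For smooth $f$, statements 1) and 2) of Theorem 3.3 give hypotheses under which the assertion holds, in the stronger KKT form.

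*Corollary 4.1:* Let $1<a\le2\le b<\infty$. Under the assumptions of Section II, every accumulation point of the SNN is stationary for every instance with an $a$-smooth, $b$-convex feasible set if and only if $p\notin[1/b,1/a]$. For Euclidean balls, the same guarantee holds if and only if $p\ne1/2$.

*Proof:* Outside the interval, apply Theorem 3.3. Inside it, $a\le q\le b$, so the ball of Theorem 4.1 is $a$-smooth and $b$-convex. When $a=b=2$, that ball is Euclidean. ■

## V. Conclusion

For convexly constrained $l_p$ problems, a first-order question can contain a global optimization problem. We used this to prove an exponential lower bound for all projection methods, and NP-hardness for the $l_{1/2}$ penalty with a linear loss on a Euclidean ball. Efficient guarantees for (1) must therefore restrict the instances or use a different notion of stationarity. For the SNN with a smooth loss, we determined the exponents for which stationarity is guaranteed on bodies with given orders of smoothness and convexity. The computational problem for $p<1/2$ on Euclidean balls that exclude the origin is not settled here.

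## Appendix A: Proof of Proposition 3.1

Put $c_0=1-2^{p-1}$, $\vartheta=3^{-1/(1-p)}<1/3$ and $\gamma=c_0\vartheta^p$. Let $z$ be a nearest $0$–$1$ vector to $\zeta$, and let $e=\zeta-z$. The numbers $|\zeta_j|$ and $|1-\zeta_j|$ are, in some order, $|e_j|$ and $1\pm|e_j|$. The minus sign occurs only when $|e_j|\le1/2$, and then

$$(1-|e_j|)^p\ge1-|e_j|\ge1-2^{p-1}|e_j|^p.$$

Consequently,

$$R(\zeta)\ge m+c_0\sum_j|e_j|^p+\sum_k|A_k\zeta-1|^p.$$

If $R(\zeta)\le m+\gamma$, it follows that $\|e\|_1\le\|e\|_p\le\vartheta$ and $|A_k\zeta-1|\le\vartheta$. The integer $A_kz-1$ has absolute value at most $2\vartheta<1$, so $z$ is an exact cover. Thus, for small $|t|$,

$$R(\zeta-te)=(1-t)^p\Big(\sum_j|e_j|^p+\sum_k|A_ke|^p\Big)+\sum_j\big(1\pm(1-t)|e_j|\big)^p.$$

Since $|e_j|^p\ge3|e_j|$ and $(1-|e_j|)^{p-1}\le2$, the derivative at $t=0$ is at most $-3p\|e\|_1+2p\|e\|_1$. ■

## Appendix B: Proof of Proposition 3.2

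First let $p<1/2$ and $0\in\mathcal X$. Put $L=\bigcap_id_i^\perp$, and let $x$ minimize $f$ over $\mathcal X\cap L$. This set is a ball in $L$, possibly a single point, so $x$ is given by an explicit formula. If $L$ meets $\operatorname{int}\mathcal X$, then $x$ is a KKT point. Otherwise it is a strict local minimizer by Proposition 2.1. In either case, output a rational point within $\delta$ of $x$.

Now let $p>1/2$, and let $o$ be the center of $\mathcal X$. Start with $I=\emptyset$ and $L=\mathbb R^n$. For $i=1,\dots,r$, add $i$ to $I$ and replace $L$ by $L\cap d_i^\perp$ whenever the latter meets $\operatorname{int}\mathcal X$. This requires only rational linear algebra. If the final $L$ is $\{0\}$, the origin is a KKT point. Otherwise,

$$\mathcal X\cap L=\{P_Lo+\rho w:w\in L,\ \|w\|\le1\},\qquad0<\rho\le1.$$

For $i\notin I$, the function $u_i=d_i^T(P_Lo+\rho w)$ does not vanish for $\|w\|<1$. Change the sign of $d_i$ if necessary so that $u_i\ge0$. With $b_i=P_Ld_i$, this implies $d_i^TP_Lo\ge\rho\|b_i\|$. Hence, for unit vectors $w\in L$,

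$$\big\|b_i+\|b_i\|w\big\|^2=2\|b_i\|\big(\|b_i\|+\langle b_i,w\rangle\big)\le2\Lambda u_i/\rho.\tag{19}$$

For $\eta>0$, the function $\rho\langle\nabla f,w\rangle+\sum_{i\notin I}(u_i+\eta)^p$ is concave on the unit ball of $L$. Its oscillation is at most $2\Lambda(1+r)$. Its gradient is $\rho G$, where

$$G=P_L\nabla f+p\sum_{i\notin I}(u_i+\eta)^{p-1}b_i,\qquad\|G\|\le M:=\Lambda(1+r\eta^{p-1}).$$

Starting from a unit vector, iterate $w\leftarrow-G/\|G\|$, and stop if $G=0$. By concavity, each step decreases the function by at least $\rho\Delta$, where $\Delta=\|G\|+\langle G,w\rangle$. Within $T$ steps we therefore find a unit vector $w$ with

$$\Delta\le\frac{2\Lambda(1+r)}{\rho T},\qquad\big\|G+\|G\|w\big\|^2\le2M\Delta.$$

Let $x=P_Lo+\rho w$. Modulo $L(x)^\perp$, which contains $L^\perp$, the outward normal $x-o$ equals $\rho w$, and $g(x)$ equals

$$G+\sum_{i\notin I,\ u_i>0}\omega_ib_i,\qquad\omega_i=p\big(u_i^{p-1}-(u_i+\eta)^{p-1}\big).$$

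We have $0\le\omega_i\le\min\{u_i^{p-1},\eta u_i^{p-2}\}$. Since $p>1/2$, this gives $\omega_i\sqrt{u_i}\le\eta^{p-1/2}$. Adding the multiple $(\|G\|+\sum_i\omega_i\|b_i\|)w$ of the normal direction and using (19), we obtain

$$\operatorname{sl}(x)\le\operatorname{res}(x)\le\sqrt{2M\Delta}+r\sqrt{2\Lambda/\rho}\;\eta^{p-1/2}.\tag{20}$$

Taking $\eta$ small and then $T$ large shows that $\mathcal X\cap L$ always contains an $\varepsilon$-stationary point. If $\rho\le\delta$, output $P_Lo$. If $\rho>\delta$, polynomially large values of $1/\eta$ and $T$ make (20) at most $\varepsilon/2$.

Finite precision suffices. In each step, replace $G$ by a nonzero rational vector $\hat G\in L$ within distance $\chi$ of it, and store the next iterate implicitly as $-\hat G/\|\hat G\|$. The decrease is then at least $\rho(\Delta-2\chi)$. Selecting the iterate by values of $\Delta$ computed to accuracy $\chi$ increases the bound on $\Delta$ by at most $4\chi$ in total. With $\chi\le\varepsilon^2/(32M)$, the right side of (20) is at most $\varepsilon$. Output a rational point within $\delta$ of the selected $x$. ■
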